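\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Trap-Free Superposition of Potential Fields on the $n$-Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The potential field method adds one barrier potential per obstacle, and the sum can have spurious local minima. We determine when the summands can be chosen, each from its own obstacle and the target alone, so that this never happens. For conic constraints on the $n$-sphere whose pairwise inversive distances exceed $\gamma$, such a choice exists if and only if $\gamma>1/(n-1)$. For disjoint cones, and for Euclidean sphere worlds, the condition is $n\geq3$. One explicit formula then serves any number of obstacles, with any sizes and gaps. The same dichotomy holds for small disjoint geodesic balls in every compact connected analytic configuration space. The positive results give safe, almost global stabilization of fully actuated first-order and second-order systems. The negative results concern barriers of infinite height.
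\end{abstract}

\noindent\emph{Key words:} Potential fields; navigation functions; conic constraints; local minima; sphere worlds.

\section{Introduction}

The boresight of a telescope, the thrust axis of an aerial vehicle and the unit quaternion of a rigid body all evolve on spheres, on which some cones of directions may be forbidden. \citet{BD} showed that the stereographic projection turns the $n$-sphere with disjoint forbidden cones into a Euclidean sphere world, so that Euclidean avoidance methods apply. The simplest of these is the potential field method of \citet{Kh}. Every obstacle contributes a barrier, the contributions are added, and the system descends the sum. The method is modular, since a new obstacle only adds a term, and it passes to mechanical systems by the addition of damping \citep{Ko}. Its well-known defect is that the sum can have spurious local minima, notably in front of narrow passages \citep{KB}.

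The established remedies use the arrangement of the obstacles. The navigation function of \citet{KR} has an exponent that must exceed a threshold depending on the whole world. \citet{FK} computed a sufficient value from the centers and radii, and \citet{PKR} treated sufficiently curved convex obstacles. Harmonic potentials avoid this tuning, but are composed with a transformation built for the given workspace \citep{LR}. Additive potentials are known to work when the barriers have short, disjoint ranges, which requires a bound on the gaps \citep{VD}. For attitude control, \citet{LM} and \citet{KL} multiply an error function by a sum of logarithmic barriers. Other designs do not use sums of potentials, in Euclidean space \citep{AK} or on the sphere \citep{ST1,ST2}. A composition law for navigation functions is available on product spaces \citep{Co}. To our knowledge, it has not been decided whether potentials designed separately for obstacles in the \emph{same} space can always be added.

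We answer this question for conic constraints and for small geodesic balls. On $\mathbb{S}^n$ with $n\geq3$, let disjoint cones have axes $a_i$ and half-angles $\theta_i$, and let $x_d$ be any free target. We prove that
\begin{equation}\label{eq:intro}
V(x)=\sum_{i}(1-x^\top x_d)\Big(\frac{100}{\sin^2\theta_i}-\log(\cos\theta_i-a_i^\top x)\Big)
\end{equation}
has no local minimum other than $x_d$. The product form is that of \citet{LM} and \citet{KL}. What is new is that each gain depends on one cone only, whatever the number of cones and the gaps between them. On $\mathbb{S}^2$, no choice of infinite barriers has this property, even for three cones. Both facts follow from a sharp threshold on the overlap of the cones, valid in every dimension (Theorem~\ref{thm:sphere}). We then show that, for small disjoint balls, only the dimension matters: superposition is possible on every compact connected analytic configuration space of dimension at least three, and on no such surface (Theorem~\ref{thm:manifold}). We also treat a class of non-spherical obstacles, and recover superposition for first-order systems on $\mathbb{S}^2$ with barriers of finite height.

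\textbf{Notation}: $\nabla$ and $\nabla^2$ are the Riemannian gradient and Hessian, $I$ is the identity, and $\preceq$ is the order of quadratic forms on the tangent space. The geodesic distance is $\mathbf{d}$. The interior, closure and boundary of a set $\mathcal{S}$ are $\mathbf{int}(\mathcal{S})$, $\overline{\mathcal{S}}$ and $\partial\mathcal{S}$. The Moore--Penrose inverse of $\Pi$ is $\Pi^+$, and $e_j$ is the $j$-th coordinate vector. Throughout, $n\geq2$.

\section{Problem Formulation}

Let $\mathcal{X}$ be a compact configuration space and let $x_d\in\mathbf{int}(\mathcal{X})$ be the target. Unless stated otherwise, $\mathcal{X}=\mathbb{S}^n=\{x\in\mathbb{R}^{n+1}:\|x\|=1\}$. An \emph{obstacle} is an open set whose closure lies in $\mathbf{int}(\mathcal{X})\setminus\{x_d\}$. A \emph{world} is a family of obstacles $\mathcal{O}_1,\dots,\mathcal{O}_N$ with $N\geq1$. Its free space is the open set $\mathcal{M}:=\mathbf{int}(\mathcal{X})\setminus\bigcup_i\overline{\mathcal{O}_i}$. We consider the first-order and second-order systems
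\begin{equation}\label{eq:systems}
\dot x=\Pi(x)u,\qquad\qquad \frac{D\dot x}{dt}=\Pi(x)u,
\end{equation}
where $\Pi$ is smooth, $\Pi(x)$ maps into the tangent space at $x$, and $D/dt$ is the covariant derivative.

A conic constraint, or \emph{cone}, is an obstacle
\[
\mathcal{O}_i=\{x\in\mathbb{S}^n:a_i^\top x>\cos\theta_i\},\qquad a_i\in\mathbb{S}^n,\quad\theta_i\in(0,\pi).
\]
Angles above $\pi/2$ describe keep-in zones. We measure the separation of two cones by their inversive distance \citep{Cx},
\[
\gamma_{ij}:=\frac{\cos\theta_i\cos\theta_j-a_i^\top a_j}{\sin\theta_i\sin\theta_j}.
\]

\begin{assumption}\label{as}
For a given real number $\gamma$:
\begin{enumerate}
\item[(1)] $\mathrm{rank}\,\Pi(x)=n$ for all $x\in\mathcal{M}$.
\item[(2)] The obstacles are cones with $\gamma_{ij}>\gamma$ for all $i\neq j$.
\end{enumerate}
\end{assumption}

Item (1) is full actuation, and is used only for the closed-loop statements. With $\gamma=1$, item (2) reads $a_i^\top a_j<\cos(\theta_i+\theta_j)$, which is the disjointness condition of \citet{BD}. Smaller values of $\gamma$ permit overlaps: when two boundaries meet, $\gamma_{ij}$ is the cosine of the angle of the free wedge between them.

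A \emph{rule} consists of the following data:
\begin{itemize}
\item a continuous function $U_0$ on $\mathbf{int}(\mathcal{X})$, tending to $+\infty$ at $\partial\mathcal{X}$ if that set is nonempty;
\item for each obstacle $\mathcal{O}$ under consideration, a continuous function $U_{\mathcal{O}}$ on $\mathcal{X}\setminus\overline{\mathcal{O}}$, tending to $+\infty$ at $\partial\mathcal{O}$.
\end{itemize}
We set $U_{\mathcal{O}}=+\infty$ on $\overline{\mathcal{O}}$. The dependence of $U_{\mathcal{O}}$ on $\mathcal{O}$ and $x_d$ is arbitrary and need not even be measurable. The infinite height of the barriers is what makes an energy bound imply safety. The rule assigns to each world the potential
\begin{equation}\label{eq:sum}
V=U_0+\sum_{i=1}^NU_{\mathcal{O}_i}.
\end{equation}

We call $V$ \emph{trap-free} if it is $C^2$ on $\mathcal{M}$, has a nondegenerate minimum at $x_d$, and has a negative Hessian eigenvalue at every other critical point. We say that $V$ \emph{has a trap} if $\inf_\Omega V<\inf_{\partial\Omega}V$ for an open set $\Omega$ with closure in $\mathbf{int}(\mathcal{X})\setminus\{x_d\}$. A trap contains a spurious local minimum. It also contains an open set of states from which no motion with nonincreasing $V$ reaches the target.

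\begin{problem}\label{pb}
Given $n$, $\gamma$ and $x_d$, find one rule whose potential \eqref{eq:sum} is trap-free in every world satisfying item (2) of Assumption~\ref{as}.
\end{problem}

\section{Main Results}

For a world of cones, define
\[
\ell(x):=1-x^\top x_d,\qquad
\sigma_i(x):=\frac{\cos\theta_i-a_i^\top x}{\sin\theta_i},\qquad
\kappa_i:=\cot\theta_i.
\]
The clearance $\sigma_i$ is positive on $\mathcal{M}$, and $\kappa_i$ is the curvature of $\partial\mathcal{O}_i$. Since $a_i^\top x/\sin\theta_i=\kappa_i-\sigma_i$, we have
\begin{equation}\label{eq:der}
g_i:=\nabla\sigma_i=-\frac{(I-xx^\top)a_i}{\sin\theta_i},\qquad
\nabla^2\sigma_i=(\kappa_i-\sigma_i)I,\qquad
\nabla^2\ell=(1-\ell)I.
\end{equation}

The first lemma says that a point can be close to many cones only if some of them are small. Its final bound has one term per cone, which is what makes separate design possible. The proof adapts the classical argument of summing obtuse vectors \citep{Ra}.

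\begin{lemma}\label{lem:crowd}
Let item (2) of Assumption~\ref{as} hold. Fix $x\in\mathcal{M}$ and number the cones so that $\sigma_1\leq\dots\leq\sigma_N$ at $x$. Every set $S$ of $q$ indices satisfies
\begin{equation}\label{eq:gram}
\Big\|\sum_{i\in S}g_i\Big\|^2\leq2\Big(\sum_{i\in S}|\kappa_i|\Big)\Big(\sum_{i\in S}\sigma_i\Big)-q\big((q-1)\gamma-1\big).
\end{equation}
In particular $\|g_i\|^2\leq1+2|\kappa_i|\sigma_i$. If $(q-1)\gamma>1$, then for every $p\geq1$
\begin{equation}\label{eq:crowd}
\sum_{j\geq q}\sigma_j^{-p}\leq\nu_q^p\sum_{i=1}^N|\kappa_i|^p,\qquad \nu_q:=\frac{2q}{(q-1)\gamma-1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:der}, for all $i,j$,
\[
g_i^\top g_j=\kappa_i\kappa_j-\gamma_{ij}-(\kappa_i-\sigma_i)(\kappa_j-\sigma_j)
=\kappa_i\sigma_j+\kappa_j\sigma_i-\sigma_i\sigma_j-\gamma_{ij},
\]
where $\gamma_{ii}=-1$. Summing over $i,j\in S$ gives \eqref{eq:gram}. Now take $S_j=\{j-q+1,\dots,j\}$ for $j\geq q$. The left side of \eqref{eq:gram} is nonnegative and $\sum_{i\in S_j}\sigma_i\leq q\sigma_j$, so
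\[
\sigma_j^{-1}\leq\frac{\nu_q}{q}\sum_{i\in S_j}|\kappa_i|.
\]
Raise this to the power $p$, apply Jensen's inequality and sum over $j$. Each index lies in at most $q$ of the sets $S_j$, which gives \eqref{eq:crowd}.
\end{proof}

The second lemma shows that a gain added to any one barrier produces concavity in all directions at the undesired critical points.

\begin{lemma}\label{lem:hess}
Let $G_i:(0,\infty)\to\mathbb{R}$ be $C^2$ and nonincreasing, with $G:=\sum_iG_i(\sigma_i)>0$ on $\mathcal{M}$. At every critical point $x\neq x_d$ of $V=\ell G$,
\begin{equation}\label{eq:hess}
\nabla^2V\preceq\ell\sum_iG_i''\,g_ig_i^\top-\sum_i(G_i+\sigma_iG_i')\,I-\sum_i|G_i'|\,\sigma_i(x_d)\,I,
\end{equation}
where $G_i$ and its derivatives are evaluated at $\sigma_i=\sigma_i(x)$.
\end{lemma}

\begin{proof}
At $x$ we have $\ell>0$ and $\nabla G=-G\nabla\ell/\ell$. Hence
\begin{equation}\label{eq:hess0}
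\nabla^2V=\ell\sum_iG_i''g_ig_i^\top-\frac{2G}{\ell}\nabla\ell\,\nabla\ell^\top+\Big(G(1-\ell)+\ell\sum_iG_i'(\kappa_i-\sigma_i)\Big)I.
\end{equation}
The second term is negative semidefinite. To evaluate the third, use
\[
x_d^\top\nabla\ell=-\ell(2-\ell),\qquad x_d^\top g_i=\sigma_i(x_d)-\sigma_i-\ell(\kappa_i-\sigma_i).
\]
The equation $x_d^\top\nabla V=0$, divided by $\ell$, becomes
\[
\ell\sum_iG_i'(\kappa_i-\sigma_i)=-G(2-\ell)+\sum_iG_i'\big(\sigma_i(x_d)-\sigma_i\big).
\]
The coefficient of $I$ in \eqref{eq:hess0} is therefore $-G-\sum_i\sigma_iG_i'+\sum_iG_i'\sigma_i(x_d)$, as required.
\end{proof}

The third lemma gives all the negative results. If admissible worlds can almost seal a pocket, then every rule has a trap. For rules that depend continuously on the obstacle this is a limit argument. Baire category removes the need for continuity.

\begin{lemma}\label{lem:seal}
For $i=1,\dots,N$, let $\mathcal{P}_i$ be an open subset of a Euclidean space. Let $\mathcal{O}_i(p)$, $p\in\mathcal{P}_i$, be obstacles in $\mathcal{X}$ whose closures vary continuously in the Hausdorff distance and never contain a fixed point $x^\circ$. Let $\mathcal{A}\subset\prod_i\mathcal{P}_i$ be open, and let $\mathcal{D}\subset\mathbf{int}(\mathcal{X})\setminus\{x_d\}$ be compact. Suppose that there are a nonempty topological space $\mathcal{Z}$ and continuous open maps $\pi_i:\mathcal{Z}\to\mathcal{P}_i$ such that, for every $z\in\mathcal{Z}$:
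\begin{itemize}
\item $\pi(z):=(\pi_1(z),\dots,\pi_N(z))$ lies in $\overline{\mathcal{A}}$;
\item $x^\circ$ has an open neighborhood $\Omega_z\subset\mathcal{D}$ with $\partial\Omega_z\subset\bigcup_i\overline{\mathcal{O}_i(\pi_i(z))}$.
\end{itemize}
Then, for every rule, the potential of some world with parameters in $\mathcal{A}$ has a trap.
\end{lemma}

\begin{proof}
Call a set \emph{thick} in a nonempty open set $Q\subset\mathcal{P}_i$ if it meets every nonempty open subset of $Q$ in a nonmeager set. A thick set is dense in $Q$, and is thick in every nonempty open subset of $Q$. If a countable union $\bigcup_LE_L$ is thick in $Q$, then some $E_L$ is thick in some $Q'\subset Q$. Otherwise, for each $L$, the rational balls in $Q$ that meet $E_L$ in a meager set would have a dense union. Each $E_L\cap Q$ would then be meager, and so would their union.

Suppose that for each $i$ an increasing union $\bigcup_LE_{i,L}$ is thick in $\pi_i(\mathcal{Z})$. Apply the preceding fact for $i=1,\dots,N$ in turn, each time replacing $\mathcal{Z}$ by its nonempty open subset $\pi_i^{-1}(Q')$. We obtain one $L$ such that $E_{i,L}$ is thick in $\pi_i(\mathcal{Z})$ for all $i$. We use this selection twice.

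First let $E_{i,L}$ consist of the parameters $p$ for which $U_{\mathcal{O}_i(p)}$ is at most $L$ at $x^\circ$ and at least $-L$ on $\mathcal{D}$. These sets exhaust $\mathcal{P}_i$, which is thick in itself by Baire's theorem. Select $L$, and increase it so that $|U_0|\leq L$ on $\mathcal{D}$.

Next put $H=(2N+1)L+1$. Let $F_{i,j}$ consist of those $p\in E_{i,L}$ for which $U_{\mathcal{O}_i(p)}\geq H$ within distance $1/j$ of $\mathcal{O}_i(p)$. These sets exhaust $E_{i,L}$ because the barriers are infinite. Select $j$.

Fix $z$ in the final set $\mathcal{Z}$. The product $\prod_iF_{i,j}$ is dense in the neighborhood $\prod_i\pi_i(\mathcal{Z})$ of $\pi(z)$. It therefore contains points of $\mathcal{A}$ arbitrarily close to $\pi(z)$. For a close enough one, every point of $\partial\Omega_z$ is within $1/j$ of an obstacle. Thus $V\geq H-NL=(N+1)L+1$ on $\partial\Omega_z$, whereas $V(x^\circ)\leq(N+1)L$.
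\end{proof}

To apply Lemma~\ref{lem:seal} we use the stereographic projection with its pole at the target, instead of inside an obstacle. Choose coordinates with $x_d=e_{n+1}$, write $J=[\,I_n\ \ 0\,]$, and put $\xi=\psi(x):=Jx/\ell(x)$. Then $\ell=2/(1+\|\xi\|^2)$, and $\psi$ multiplies the lengths of tangent vectors by $1/\ell$. The computation in \citet[Lemma 2]{BD} gives
\begin{equation}\label{eq:chart}
\sigma_i=\ell\,\frac{\|\xi-c_i\|^2-r_i^2}{2r_i},\qquad c_i=\frac{Ja_i}{\cos\theta_i-a_i^\top x_d},\qquad r_i=\frac1{\sigma_i(x_d)}.
\end{equation}
So the cones correspond to the open balls of $\mathbb{R}^n$, and substitution shows that
\begin{equation}\label{eq:inv}
\gamma_{ij}=\frac{\|c_i-c_j\|^2-r_i^2-r_j^2}{2r_ir_j}.
\end{equation}

\begin{theorem}\label{thm:sphere}
Problem~\ref{pb} has a solution if and only if $\gamma>1/(n-1)$. More precisely:
\begin{enumerate}
\item[(i)] If $\gamma>1/(n-1)$ and $k\geq2(1+\nu_n)^2$, a solution is given by $U_0=0$ and
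\begin{equation}\label{eq:rule}
U_{\mathcal{O}_i}(x)=(1-x^\top x_d)\Big(\frac{k}{\sin^2\theta_i}-\log(\cos\theta_i-a_i^\top x)\Big).
\end{equation}
\item[(ii)] For every rule there is a world of $n+1$ cones, with $\gamma_{ij}>1/(n-1)$ for all $i\neq j$, whose potential has a trap.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $V=\ell G$ with $G_i(s)=k(1+\kappa_i^2)-\log(s\sin\theta_i)$. Since $\sigma_i\sin\theta_i\leq2$ and $k>1+\log2$, on $\mathcal{M}$ we have
\begin{equation}\label{eq:profile}
G_i'\leq0,\qquad 0\leq G_i''\leq\sigma_i^{-2},\qquad G_i+\sigma_iG_i'>2\nu_n(\nu_n+2)\kappa_i^2.
\end{equation}
In particular $G>0$. Hence $x_d$ is the global minimum of $V$, with Hessian $G(x_d)I$.

Let $x\neq x_d$ be critical, and number the cones as in Lemma~\ref{lem:crowd}. The tangent space has dimension $n$, so it contains a unit vector $w$ orthogonal to all $g_i$ with $i<n$. Lemma~\ref{lem:crowd} with $q=n$ and $p=2$, and the Cauchy--Schwarz inequality, give
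\[
\sum_iG_i''(g_i^\top w)^2\leq\sum_{j\geq n}\Big(\frac1{\sigma_j^2}+\frac{2|\kappa_j|}{\sigma_j}\Big)\leq\nu_n(\nu_n+2)\sum_i\kappa_i^2.
\]
Since $\ell\leq2$, Lemma~\ref{lem:hess} and \eqref{eq:profile} now yield
\begin{equation}\label{eq:neg}
w^\top\nabla^2V\,w<-\sum_i|G_i'|\,\sigma_i(x_d)\leq0.
\end{equation}

(ii) In the chart $\psi$, take $n+1$ balls of radius $r$ centered at the vertices $c_i$ of a regular simplex with center $0$ and edge length $r\sqrt{2n/(n-1)}$. By \eqref{eq:inv}, $\gamma_{ij}=1/(n-1)$ for $i\neq j$. The simplex has circumradius $nr/\sqrt{n^2-1}>r$, so $0$ lies in none of the closed balls. Each facet has circumradius $r$. A point $\xi=\sum_it_ic_i$ of a facet with center $o$, written in barycentric coordinates, satisfies
\[
\sum_it_i\|\xi-c_i\|^2=r^2-\|\xi-o\|^2\leq r^2.
\]
Hence the closed balls cover the boundary of the simplex.

Let each $\mathcal{P}_i=\mathcal{Z}$ be a small ball of translation vectors, let $\pi_i$ be the identity, and let $\mathcal{O}_i(p)$ be the $i$-th ball translated by $p$. Let $x^\circ=\psi^{-1}(0)$, and let $\Omega_z$ be the open simplex translated by $z$. Let $\mathcal{A}$ be the open set on which $\gamma_{ij}>1/(n-1)$ for all $i\neq j$. It contains $(z+tc_i)_i$ for small $t>0$, so Lemma~\ref{lem:seal} applies. The resulting world satisfies item (2) of Assumption~\ref{as} for every $\gamma\leq1/(n-1)$.
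\end{proof}

The world in part (ii) does have a trap-free potential, by part (i) with a value of $\gamma$ adapted to it. The obstruction is therefore caused by designing the barriers separately.

\begin{corollary}[Disjoint constraints]\label{cor:disjoint}
A rule that is trap-free for all worlds of cones with disjoint closures exists if and only if $n\geq3$. For $n\geq3$, formula \eqref{eq:intro} is such a rule, and it yields a trap-free sum of one-obstacle potentials on every Euclidean sphere world in $\mathbb{R}^n$.
\end{corollary}

\begin{proof}
Take $\gamma=1$. For $n\geq3$ we have $\nu_n=2n/(n-2)\leq6$, so $k=100$ is allowed. The inverse of a fixed stereographic projection maps each obstacle of a sphere world, including the exterior of the workspace, to a cone. Trap-freeness is invariant under diffeomorphisms.
\end{proof}

On a general manifold the attractive potential may have saddle points, and a ball can block the valley that descends from one of them. We deal with this by sharpening each saddle into a ridge. Every obstacle does so at a scale determined by its volume, and disjointness bounds the sum of the volumes. We use the barrier
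\[
\beta(t):=-(1+t)\log t-2(1-t)\quad(0<t\leq1),\qquad\beta(t):=0\quad(t\geq1).
\]
It is $C^2$, nonnegative and nonincreasing, and it tends to $+\infty$ at $0$. On $(0,1]$ we have $\beta''=(1-t)/t^2$ and $-t\beta'=1-t+t\log t$. Hence, for an absolute constant $C$,
\begin{equation}\label{eq:beta}
0\leq-t\beta'\leq1,\qquad0\leq\beta''\leq t^{-2},\qquad\beta''\leq C(1+\beta'^2).
\end{equation}

\begin{theorem}\label{thm:manifold}
Let $\mathcal{X}$ be a compact connected domain, with analytic or empty boundary, in a complete real-analytic Riemannian manifold of dimension $n$. Fix $x_d\in\mathbf{int}(\mathcal{X})$. Consider the worlds whose obstacles are geodesic balls of radii at most $r_0$ with disjoint closures.
\begin{enumerate}
\item[(i)] If $n\geq3$ and $r_0>0$ is small enough, depending only on $\mathcal{X}$ and $x_d$, there is a rule whose potential is subanalytic and trap-free in all these worlds.
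\item[(ii)] If $n=2$, then for every $r_0>0$ and every rule, the potential of one of these worlds with $N=3$ has a trap.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\sigma_0$ be the distance to $\partial\mathcal{X}$. All terms involving $\sigma_0$ are omitted if the boundary is empty. The positive constants $c,c',C$ depend neither on the world nor on $r_0\leq1$, and $C$ may grow from line to line.

\emph{Step 1: the attractive terms.} There is a Morse function $f$ on $\mathcal{X}$ whose only local minimum is $x_d$, and which is maximal and regular on $\partial\mathcal{X}$ \citep{Mo,KR}. By the Morse lemma and the uniqueness of collars, we may assume that $f=\mathbf{d}(\cdot,x_d)^2$ near $x_d$ and that $f+\sigma_0$ is constant near $\partial\mathcal{X}$. Elsewhere we replace $f$ by a $C^2$-close analytic function. All cutoff functions are taken $C^2$ and subanalytic, so the functions constructed below are subanalytic.

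Each critical point $p\neq x_d$ has an analytic Morse chart with a coordinate $z_p$ such that $\partial f/\partial z_p=-2z_p$. Choose cutoffs $0\leq\chi_p\leq1$ that equal $1$ on open neighborhoods $\mathcal{N}_p$ of $p$. Their supports are taken disjoint, inside these charts, and away from $x_d$ and $\partial\mathcal{X}$. For $0<\epsilon\leq1$ put
\[
A_\epsilon:=f-\eta\sum_p\chi_pR_\epsilon(z_p),\qquad R_\epsilon(z):=\sqrt{\epsilon^2+z^2}.
\]
Fix $\rho>0$ so small that $A_\epsilon=\mathbf{d}(\cdot,x_d)^2$ on the ball $\mathcal{B}$ of radius $\rho$ about $x_d$, and that
\begin{equation}\label{eq:comp}
1.8\,I\preceq\nabla^2\mathbf{d}(\cdot,y)^2\preceq2.2\,I\quad\text{within distance $2\rho$ of any }y\in\mathcal{X}.
\end{equation}
Since $|R_\epsilon'|\leq1$, we have $\|\nabla(A_\epsilon-f)\|\leq C\eta$. Fix $\eta>0$ so that this is at most half the minimum of $\|\nabla f\|$ outside $\mathcal{B}\cup\bigcup_p\mathcal{N}_p$.

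Consider any finite sum $W=\sum_ik_iA_{\epsilon_i}$ with $k_i>0$, and put $K=\sum_ik_i$ and $E=\sum_ik_i\epsilon_i$. The only term of $\nabla^2A_\epsilon$ that is not bounded uniformly in $\epsilon$ is $-\eta\chi_pR_\epsilon''\nabla z_p\nabla z_p^\top\preceq0$. Hence $\nabla^2W\preceq CK\,I$. We claim that, for suitable $c$ and $c'$,
\begin{equation}\label{eq:ridge}
x\notin\mathcal{B}\ \text{ and }\ \|\nabla W(x)\|<cK\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2W(x))\leq CK-c'K^2/E.
\end{equation}
For small $c$, such a point lies in some $\mathcal{N}_p$. There
\[
|\partial W/\partial z_p|=2K|z_p|+\eta\sum_ik_i|R_{\epsilon_i}'|,
\]
so $\sum_ik_i|R_{\epsilon_i}'|\leq K/2$ if $c$ is small. Writing $z=\epsilon\tan\phi$ with $|\phi|<\pi/2$ gives
\[
|R_\epsilon'|+\sqrt{\epsilon R_\epsilon''}=|\sin\phi|+\cos^{3/2}\phi\geq1.
\]
By the Cauchy--Schwarz inequality,
\[
K/2\leq\sum_ik_i\sqrt{\epsilon_iR_{\epsilon_i}''}\leq\Big(E\sum_ik_iR_{\epsilon_i}''\Big)^{1/2}.
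\]
Evaluating $\nabla^2W$ in the direction of $\nabla z_p$ proves \eqref{eq:ridge}.

\emph{Step 2: the rule.} For a ball $\mathcal{O}_i$ with center $c_i$ and radius $r_i$, set
\[
\sigma_i=\frac{\mathbf{d}(\cdot,c_i)^2-r_i^2}{2r_i},\quad s_i=\min\{r_i,\sigma_i(x_d)\},\quad k_i=\frac{1000}{s_i^2},\quad\epsilon_i=\frac{\tau\,\mathrm{vol}(\mathcal{O}_i)}{k_i}.
\]
Set also $s_0=r_0$, $k_0=1000/r_0^2$ and $\epsilon_0=\tau/k_0$. The rule is
\[
U_i=k_iA_{\epsilon_i}+\beta(\sigma_i/s_i),\qquad i=0,\dots,N,
\]
where $U_i$ stands for $U_{\mathcal{O}_i}$ when $i\geq1$. Thus $V=W+\sum_i\beta(\sigma_i/s_i)$. Disjointness gives $E\leq\tau(1+\mathrm{vol}\,\mathcal{X})$ in every world. The constant $\tau>0$ is fixed in Step 4, small enough that $E\leq1$ and hence all $\epsilon_i\leq1$. The barriers and their first two derivatives vanish at $x_d$, which is therefore a nondegenerate minimum.

Let $x\neq x_d$ be critical. Call $i$ \emph{active} if $\sigma_i(x)<s_i$, and for active $i$ put
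\[
g_i=\nabla\sigma_i,\qquad\lambda_i=-\beta'(\sigma_i/s_i)/s_i,\qquad\mu_i=\beta''(\sigma_i/s_i)/s_i^2.
\]
Set these to zero for inactive $i$, and let $\Lambda=\sum_{i\geq1}\lambda_i$. Then $\|g_i\|^2\leq3$ and $\nabla W=\sum_i\lambda_ig_i$. For small $r_0$, if $0$ is active then $x\notin\mathcal{B}$ and $\nabla W=-Kg_0$ with $\|g_0\|=1$, so $K+\lambda_0\leq\sqrt3\Lambda$. In all cases
\begin{equation}\label{eq:force}
\lambda_0\leq2\Lambda,\qquad\|\nabla W\|\leq2\Lambda.
\end{equation}
Taking $r_0\leq\rho/2$, we obtain from \eqref{eq:comp}
\begin{equation}\label{eq:T}
\nabla^2V\preceq T+\sum_i\mu_ig_ig_i^\top,\qquad T:=\nabla^2W+\Big(C\lambda_0-0.9\sum_{i\geq1}\frac{\lambda_i}{r_i}\Big)I.
\end{equation}

\emph{Step 3: the case $x\in\mathcal{B}$ or $2\Lambda\geq cK$.} We first show that $T\preceq-KI$. If $2\Lambda\geq cK$, this follows for small $r_0$ from $T\preceq(CK+2C\Lambda-0.9\Lambda/r_0)I$. If $x\in\mathcal{B}$, let $v$ be the initial velocity of the short geodesic from $x$ that reaches $x_d$ at time $1$. Then $\nabla W=-2Kv$ and $\lambda_0=0$. For active $i$, Taylor's formula and \eqref{eq:comp} give
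\[
0<\sigma_i(x_d)-\sigma_i(x)\leq\langle g_i,v\rangle+0.55\|v\|^2/r_i.
\]
Multiplying by $\lambda_i$ and summing gives $2K\leq0.55\sum_i\lambda_i/r_i$. Therefore $T\preceq(2.2-1.8/0.55)KI\preceq-KI$.

Next, any three active indices satisfy $\max\sigma_i\geq r/10$, where $r$ is the least of their radii $r_i$. Indeed, each of the three obstacles contains a ball of radius $r$ whose center is within $r+\sigma_i$ of $x$. For the index $0$ the obstacle is the exterior of $\mathcal{X}$, and this holds for small $r_0$. The three balls are disjoint. For small $r_0$, their centers $y_i$ in normal coordinates at $x$ are thus at least $1.96r$ apart. The inequality $\sum_{i<j}\|y_i-y_j\|^2\leq3\sum_i\|y_i\|^2$ gives $\max\|y_i\|\geq1.96r/\sqrt3>1.1r$, which proves the assertion.

Order the active indices by increasing $\sigma_i$ and apply this to each three consecutive ones. As in Lemma~\ref{lem:crowd}, the sum of $\sigma_j^{-2}$ over all but the first two is at most $300\sum_ir_i^{-2}$. Since $n\geq3$, there is a unit vector $w$ orthogonal to the first two gradients, or to all of them if there are fewer. By \eqref{eq:beta}, $\mu_j\leq\sigma_j^{-2}$, so
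\[
\nabla^2V(w,w)\leq-K+900\sum_ir_i^{-2}\leq-K/10<0.
\]

\emph{Step 4: the case $x\notin\mathcal{B}$ and $2\Lambda<cK$.} By \eqref{eq:force}, the implication \eqref{eq:ridge} applies. By \eqref{eq:beta}, \eqref{eq:force} and $K\geq1$,
\[
\sum_i\mu_i\|g_i\|^2\leq C\sum_i(s_i^{-2}+\lambda_i^2)\leq CK^2.
\]
Hence \eqref{eq:T} gives $\lambda_{\min}(\nabla^2V)\leq(C-c'/E)K^2$. This is negative in every world once $\tau$ is small enough. Part (i) is proved.

(ii) Choose a small, nearly equilateral geodesic triangle away from $x_d$ and $\partial\mathcal{X}$. Let $\mathcal{Z}$ be a small neighborhood of its triple of vertices. For $z=(c_1,c_2,c_3)\in\mathcal{Z}$ and $\{i,j,l\}=\{1,2,3\}$, put
\[
r_i=\tfrac12\big(\mathbf{d}(c_i,c_j)+\mathbf{d}(c_i,c_l)-\mathbf{d}(c_j,c_l)\big),\qquad\pi_i(z)=(c_i,r_i).
\]
The gradient of $r_i$ with respect to $c_j$ is half the difference of two distinct unit vectors. So $\pi_i$ is a submersion, hence open, and we set $\mathcal{P}_i=\pi_i(\mathcal{Z})$. Since $r_i+r_j=\mathbf{d}(c_i,c_j)$, the closed discs with these centers and radii cover the sides of the triangle $\Omega_z$. The metric is nearly Euclidean at this scale, so a fixed point $x^\circ$ near the center lies in every $\Omega_z$ and in none of the discs. Decreasing the radii makes the closed discs disjoint. Lemma~\ref{lem:seal} applies, with $\mathcal{A}$ the set of triples with disjoint closures.
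\end{proof}

Part (i) covers, for instance, $\mathbb{SO}(3)$, tori of dimension at least three, and bounded connected workspaces in $\mathbb{R}^3$ with analytic walls. The balls may be arbitrarily close to each other, to the walls and to the target. The passage to feedback laws follows standard lines \citep{Ko,HJ,PP}.

\begin{corollary}[Closed loop]\label{cor:loop}
Let item (1) of Assumption~\ref{as} hold, and let $V$ be a potential from part (i) of Theorem~\ref{thm:sphere} or Theorem~\ref{thm:manifold}. Apply to the two systems \eqref{eq:systems} the respective laws
\[
u=-\Pi(x)^+\nabla V(x),\qquad u=-\Pi(x)^+\big(\nabla V(x)+b\dot x\big),\quad b>0.
\]
Every solution that starts in $\mathcal{M}$, with any velocity in the second case, stays in $\mathcal{M}$ for all $t\geq0$. The equilibrium at $x_d$ is locally exponentially stable and attracts almost every initial state.
\end{corollary}

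\begin{proof}
Since $V\to+\infty$ at $\partial\mathcal{M}$, the nonincreasing energies $V$ and $V+\|\dot x\|^2/2$ confine each solution to a compact set. Local exponential stability follows by linearization.

In the first case put $F=V$ and $h=\|\nabla V\|$. In the second put $F=V+\|\dot x\|^2/2+\delta\langle\nabla V,\dot x\rangle$ and $h=\|\nabla V\|+\|\dot x\|$. For small $\delta>0$ we have $\dot F\leq-ch^2$ on the compact set, while $\|\nabla F\|$ and the speed of the state are at most $Ch$. Let $F_\infty$ be the limit of $F$ along the solution. The \L ojasiewicz inequality for $C^1$ subanalytic functions \citep{BDL} gives $|F-F_\infty|^\vartheta\leq C\|\nabla F\|$ near the limit set, for some $\vartheta\in(0,1)$. Along a nonconstant solution it follows that eventually $-\frac{d}{dt}(F-F_\infty)^{1-\vartheta}\geq c'h$. So every solution has finite length and converges to an equilibrium.

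At an undesired equilibrium, $\nabla^2V$ has an eigenvalue $\mu<0$. The linearization then has a positive eigenvalue, namely $-\mu$ or a root of $s^2+bs+\mu=0$. By the center-stable manifold theorem \citep[Theorem III.7]{Sh}, the states whose forward orbits stay in a small neighborhood of this equilibrium lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all undesired equilibria. Preimages of null sets under the time-one map are null, so the states that converge to an undesired equilibrium form a null set.
\end{proof}

The obstacles in Corollary~\ref{cor:disjoint} need not be round. It suffices that they are smooth and convex in the chart $\psi$ that sends the target to infinity.

\begin{proposition}[Other shapes]\label{prop:shapes}
Let $n\geq3$. There is a rule on $\mathbb{S}^n$ that is trap-free in all worlds of obstacles with disjoint closures whose images under $\psi$ are convex with $C^2$ boundary. No such rule exists if either convexity or boundary regularity is dropped.
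\end{proposition}

\begin{proof}
A small ball rolls freely inside a bounded convex $C^2$ domain. Hence $\psi(\mathcal{O}_i)=\{\xi:\mathrm{dist}(\xi,\mathcal{K}_i)<r_i\}$ for a compact convex set $\mathcal{K}_i$ and some $r_i>0$. The balls of radius $r_i$ centered in $\mathcal{K}_i$ correspond to cones contained in $\mathcal{O}_i$. Let $\bar\kappa_i$ be the largest value of $|\cot\theta|$ among these cones. Put
\[
\sigma_i=\ell\,\frac{\mathrm{dist}(\xi,\mathcal{K}_i)^2-r_i^2}{2r_i},\qquad G_i(s)=2+96\bar\kappa_i^2+\beta(2r_is),
\]
and take $U_0=0$ and $U_{\mathcal{O}_i}=\ell\,G_i(\sigma_i)$. The function $\sigma_i$ is $C^2$ on $\mathcal{M}\setminus\{x_d\}$ and tends to $1/r_i$ at $x_d$. So $V$ is $C^2$, and is a positive multiple of $\ell$ near $x_d$.

At a critical point $x\neq x_d$, replace $\mathcal{O}_i$ by the cone whose ball is centered at the point of $\mathcal{K}_i$ nearest to $\psi(x)$. Let $\hat\sigma_i$ be its clearance and let $\hat V=\ell\sum_iG_i(\hat\sigma_i)$. By \eqref{eq:chart}, $\hat\sigma_i$ and $\sigma_i$ agree to first order at $x$, so $x$ is critical for $\hat V$. The cones have disjoint closures, and \eqref{eq:beta} gives \eqref{eq:profile} with $\nu_n\leq6$. Thus $\hat V$ satisfies \eqref{eq:neg} for some $w$. Since $\mathrm{dist}(\cdot,\mathcal{K}_i)^2$ is convex, at $x$ we have
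\[
\nabla^2(\hat\sigma_i-\sigma_i)\preceq\frac{\ell}{2r_i}\cdot\frac{2}{\ell^2}\,I=\frac{\hat\sigma_i(x_d)}{\ell}\,I.
\]
It follows that $\nabla^2V\preceq\nabla^2\hat V+\sum_i|G_i'|\hat\sigma_i(x_d)I$, and \eqref{eq:neg} gives $w^\top\nabla^2V\,w<0$.

For the last assertion, apply Lemma~\ref{lem:seal} with translations, as in Theorem~\ref{thm:sphere}(ii). Without regularity, use the $2n$ unit cubes centered at $\pm e_j$. Their closures cover the boundary of the unit cube centered at $0$, and become disjoint when the cubes move outward. Without convexity, use the tube of radius $1$ around $\Sigma=\{\xi:\xi_n=0,\ \|\xi\|=2\}$ and the two balls of radius $2$ centered at $\pm\sqrt5e_n$. Their closures miss $0$, cover the boundary of the convex hull of $\Sigma\cup\{\pm\sqrt5e_n\}$, and become disjoint when the balls move outward.
\end{proof}

A first-order system can be kept safe by a barrier of finite height and infinite slope. Such barriers are not rules in the above sense, and they escape the obstruction on $\mathbb{S}^2$.

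\begin{proposition}[Finite barriers on the $2$-sphere]\label{prop:finite}
For every world of cones with disjoint closures on $\mathbb{S}^2$, the potential
\begin{equation}\label{eq:finite}
V=\sum_i\ell\,\Big(3+24|\kappa_i|-\sigma_i\log(1+1/\sigma_i)\Big)
\end{equation}
is trap-free. Under item (1) of Assumption~\ref{as}, the conclusions of Corollary~\ref{cor:loop} hold for the first-order system.
\end{proposition}

\begin{proof}
The profiles $G_i(s)=3+24|\kappa_i|-s\log(1+1/s)$ are positive and satisfy
\[
G_i'=\frac1{1+s}-\log\Big(1+\frac1s\Big)<0,\qquad G_i''=\frac{1}{s(1+s)^2}\leq\frac1s,\qquad G_i+sG_i'>24|\kappa_i|.
\]
At a critical point $x\neq x_d$, order the cones as in Lemma~\ref{lem:crowd} and take a unit tangent vector $w\perp g_1$. If $N\geq2$, inequality \eqref{eq:gram} with $\gamma=1$ and $q=2$ gives
\[
(g_2^\top w)^2\leq\|g_1+g_2\|^2\leq4\sigma_2(|\kappa_1|+|\kappa_2|).
\]
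Inequality \eqref{eq:crowd} with $q=3$ and $p=1$ gives $\sum_{j\geq3}\|g_j\|^2/\sigma_j\leq8\sum_i|\kappa_i|$. Hence $\ell\sum_iG_i''(g_i^\top w)^2\leq24\sum_i|\kappa_i|$, and Lemma~\ref{lem:hess} gives $w^\top\nabla^2V\,w<0$.

Near $\partial\mathcal{O}_i$, the gradient flow satisfies $\dot\sigma_i=\ell|G_i'|\,\|g_i\|^2+O(1)$. This is positive for small $\sigma_i$, because $|G_i'|\to\infty$. Each solution therefore stays in a compact subset of $\mathcal{M}$, and the rest of the proof of Corollary~\ref{cor:loop} applies.
\end{proof}

\begin{remark}
\citet{KR} also require all critical points to be nondegenerate. The potential of Theorem~\ref{thm:sphere}(i) has this property for almost every target. Indeed, $G$ does not depend on $x_d$, and $-\nabla\log\ell=(I-xx^\top)x_d/\ell$ is the stereographic image of $x_d$ from the pole $x$. Thus $\nabla\log V$ is a submersion in $x_d$ wherever $x\neq x_d$, and parametric transversality applies.
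\end{remark}

\begin{remark}
Lemma~\ref{lem:seal} applies equally to the preimages of cones under the boresight map from $\mathbb{SO}(3)$, or from the unit quaternions, to $\mathbb{S}^2$. Hence attitude potentials of the type in \citep{LM,KL} have a trap for some three disjoint keep-out cones whenever each gain is chosen from its own cone and the target alone. This is consistent with Theorem~\ref{thm:manifold}, since these preimages are solid tori and not balls.
\end{remark}

\begin{remark}
The constants are not optimized, and we give no bound on clearance or arrival time. We do not know whether a trap-free rule exists for all ellipsoids in $\mathbb{R}^3$ with a finite target. Flat ellipsoids need not satisfy the hypothesis of Proposition~\ref{prop:shapes}.
\end{remark}

\section{Example}

Consider the reduced attitude on $\mathbb{S}^2$ with $x_d=e_3$ and three disjoint cones
\[
a_i=\big(\cos(2\pi i/3),\,\sin(2\pi i/3),\,0\big),\qquad\theta_i=\theta=\pi/3-\alpha,\qquad\alpha=10^{-6}.
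\]
Formula \eqref{eq:intro} reads $V=\ell\,(K-\log(b_1b_2b_3))$, with $b_i=\cos\theta-a_i^\top x$ and $K=300/\sin^2\theta<401$. A free point of the equator makes angles $\pi/3\pm\phi$ with two of the axes, where $|\phi|<\alpha$. There $\ell=1$ and $b_1b_2b_3\leq2(\alpha+\phi)(\alpha-\phi)\leq2\alpha^2$, so $V>K+26.9$. At the southern point
\[
x^\circ=-\sqrt{1-y^2}\,a_3-ye_3,\qquad y=0.01,
\]
we have $b_1=b_2\geq y^2/4$ and $b_3\geq1$, so $V(x^\circ)\leq1.01(K+21.2)<K+25.5$. The southern hemisphere is therefore a trap. By Proposition~\ref{prop:finite}, the potential \eqref{eq:finite} has no trap in this world.

Now regard the same three axes as points of $\mathbb{S}^3$, and take $x_d=e_4$. By Corollary~\ref{cor:disjoint}, the unchanged formula \eqref{eq:intro} is trap-free for every $\alpha\in(0,\pi/3)$. Finally, enlarge the cones until $\cos\theta=1/\sqrt7$. They overlap pairwise with $\gamma_{ij}=3/4$. The coordinates $(x_1,x_2)$ of the free points fill an open triangle inside the unit disc, so the free space is an open solid torus and is not diffeomorphic to the interior of any sphere world. Theorem~\ref{thm:sphere} with $\gamma=0.7$ shows that \eqref{eq:rule} with $k=512$ is trap-free there. It remains so when any further cones are added, as long as all inversive distances exceed $0.7$.

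\begin{thebibliography}{99}

\bibitem[Arslan and Koditschek(2019)]{AK}
Arslan, O. and Koditschek, D.~E. (2019). Sensor-based reactive navigation in unknown convex sphere worlds. \emph{Int. J. Robotics Research}, 38.

\bibitem[Berkane and Dimarogonas(2021)]{BD}
Berkane, S. and Dimarogonas, D.~V. (2021). Constrained stabilization on the $n$-sphere. \emph{Automatica}, 125. arXiv:1910.01498.

\bibitem[Bolte et~al.(2007)]{BDL}
Bolte, J., Daniilidis, A., and Lewis, A. (2007). The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optimization}, 17.

\bibitem[Cowan(2007)]{Co}
Cowan, N.~J. (2007). Navigation functions on cross product spaces. \emph{IEEE Trans. Automatic Control}, 52.

\bibitem[Coxeter(1966)]{Cx}
Coxeter, H.~S.~M. (1966). Inversive distance. \emph{Ann. Mat. Pura Appl.}, 71.

\bibitem[Filippidis and Kyriakopoulos(2011)]{FK}
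Filippidis, I. and Kyriakopoulos, K.~J. (2011). Adjustable navigation functions for unknown sphere worlds. \emph{IEEE Conf. Decision and Control}.

\bibitem[Haraux and Jendoubi(1998)]{HJ}
Haraux, A. and Jendoubi, M.~A. (1998). Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. \emph{J. Differential Equations}, 144.

\bibitem[Khatib(1986)]{Kh}
Khatib, O. (1986). Real-time obstacle avoidance for manipulators and mobile robots. \emph{Int. J. Robotics Research}, 5.

\bibitem[Koditschek(1991)]{Ko}
Koditschek, D.~E. (1991). The control of natural motion in mechanical systems. \emph{J. Dynamic Systems, Measurement, and Control}, 113.

\bibitem[Koditschek and Rimon(1990)]{KR}
Koditschek, D.~E. and Rimon, E. (1990). Robot navigation functions on manifolds with boundary. \emph{Advances in Applied Mathematics}, 11.

\bibitem[Koren and Borenstein(1991)]{KB}
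Koren, Y. and Borenstein, J. (1991). Potential field methods and their inherent limitations for mobile robot navigation. \emph{IEEE Int. Conf. Robotics and Automation}.

\bibitem[Kulumani and Lee(2017)]{KL}
Kulumani, S. and Lee, T. (2017). Constrained geometric attitude control on SO(3). \emph{Int. J. Control, Automation and Systems}, 15.

\bibitem[Lee and Mesbahi(2014)]{LM}
Lee, U. and Mesbahi, M. (2014). Feedback control for spacecraft reorientation under attitude constraints via convex potentials. \emph{IEEE Trans. Aerospace and Electronic Systems}, 50.

\bibitem[Loizou and Rimon(2021)]{LR}
Loizou, S.~G. and Rimon, E. (2021). Correct-by-construction navigation functions with application to sensor based robot navigation. arXiv:2103.04445.

\bibitem[Morse(1960)]{Mo}
Morse, M. (1960). The existence of polar non-degenerate functions on differentiable manifolds. \emph{Annals of Mathematics}, 71.

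\bibitem[Panageas and Piliouras(2017)]{PP}
Panageas, I. and Piliouras, G. (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{Innovations in Theoretical Computer Science}.

\bibitem[Paternain et~al.(2018)]{PKR}
Paternain, S., Koditschek, D.~E., and Ribeiro, A. (2018). Navigation functions for convex potentials in a space with convex obstacles. \emph{IEEE Trans. Automatic Control}, 63.

\bibitem[Rankin(1955)]{Ra}
Rankin, R.~A. (1955). The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2.

\bibitem[Sawant and Tayebi(2025)]{ST1}
Sawant, M. and Tayebi, A. (2025). Constrained stabilization on the $n$-sphere with conic and star-shaped constraints. arXiv:2509.02487.

\bibitem[Sawant and Tayebi(2026)]{ST2}
Sawant, M. and Tayebi, A. (2026). Dynamic constrained stabilization on the $n$-sphere. arXiv:2603.27382.

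\bibitem[Shub(1987)]{Sh}
Shub, M. (1987). \emph{Global Stability of Dynamical Systems}. Springer.

\bibitem[Verginis and Dimarogonas(2021)]{VD}
Verginis, C.~K. and Dimarogonas, D.~V. (2021). Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics. \emph{Automatica}, 123.

\end{thebibliography}

\end{document}
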